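# FISHER CONSISTENCY OF VERTEX DISCRIMINANT ANALYSIS WITH ARBITRARY VERTICES

Claude

*Autonomous unpublished manuscript*

Vertex discriminant analysis codes classes as points and fits them under ε-insensitive Euclidean distance. Its consistency theory assumes that the points form a regular simplex. We remove this assumption for $k\ge3$ classes, a common radius ε, and an unrestricted regression function. Some assignment rule is Fisher consistent if and only if the points are affinely independent, their closed ε-balls are disjoint, and ε does not exceed a critical radius ρ. This radius is the smallest signed distance from a vertex to the foot of an altitude along an adjacent edge, over all triangles of class points. Assignment to the nearest vertex is inconsistent for every irregular configuration, and we give an explicit replacement. For affinely independent points and $\varepsilon<\rho$, we prove an excess risk bound with no explicit dependence on $k$. In this range we also find the exact leading constant of the worst-case excess error and show that no rule improves on it.

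## 1. Introduction

A regression approach to classification must first decide where to put the classes. Vertex discriminant analysis (VDA) puts them at the vertices of a regular simplex, charges nothing for predictions within distance ε of the correct vertex, and assigns new cases to the nearest vertex [Lange and Wu (2008)]. Other placements are natural. Dummy variables single out a baseline class, cumulative indicators reflect an ordering, and a taxonomy suggests keeping related classes close together. One would like to know which placements still lead to Bayes' rule.

The closest result is Proposition 1 of Wu and Lange (2010). It treats the regular simplex with ε equal to half the edge length and asserts that the population minimizer is nearest to a most probable class. Its proof exchanges two barycentric coordinates, a step that depends on symmetry. Cabannes et al. (2022) prove consistency for the regular simplex with $\varepsilon=0$, and Mroueh et al. (2012) bound excess risk for the same coding under squared and hinge losses. More general codes have been analyzed under squared loss [Zhang and Scott (2023); Nueve et al. (2024)], where the minimizer is linear in the class probabilities. It is also known that a consistent convex loss needs at least $k-1$ dimensions [Ramaswamy and Agarwal (2016); Finocchiaro, Frongillo and Waggoner (2021)].

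For ε-insensitive loss, enough dimensions and disjoint balls turn out not to suffice. The angles of the configuration matter too. Working with $k\ge3$ classes and unrestricted regression functions, we obtain:

(a) a closed-form necessary and sufficient condition for Fisher consistency, covering all configurations, common radii, and assignment rules;

(b) recovery of the entire ranking of the classes, when this condition holds, $\varepsilon>0$, and at least three classes have positive probability;

(c) a proof that only regular simplices permit assignment to the nearest vertex;

(d) an excess risk bound and an asymptotically optimal rule for every simplex and every radius below the critical one;

(e) the analog of (a) for smoothed losses.

Section 2 introduces the critical radius and the new rule. Sections 3 through 5 state the results, and Section 6 discusses their scope. The Appendix contains the proofs.

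## 2. VDA with arbitrary vertices

### 2.1. Loss and assignment

Let $v_1,\ldots,v_k$ be distinct points of $\mathbb R^m$, with $k\ge3$, and let $\varepsilon\ge0$. Write $d_j(z)=\|z-v_j\|$, and let $B_j$ be the closed ball of radius ε about $v_j$. If $p_j=\Pr(Y=v_j\mid X=x)$, then the conditional expected loss of the prediction $z=f(x)$ is

$$h_p(z)=\sum_j p_j\,[d_j(z)-\varepsilon]_+ .$$

A *rule* is a Borel map $c:\mathbb R^m\to\{1,\ldots,k\}$. It is *Fisher consistent* if $p_{c(z)}=\max_jp_j$ for every probability vector $p$ and every minimizer $z$ of $h_p$. We write $e_j$ for the probability vector concentrated on class $j$.

### 2.2. The critical radius

Put $L_{ij}=\|v_i-v_j\|$ for $i\neq j$, and let $L$ and $D$ be the least and greatest of these lengths. For distinct $i,j,l$ define

$$a_{ijl}=\frac{(v_l-v_i)^t(v_j-v_i)}{L_{ij}}=\frac{L_{ij}^2+L_{il}^2-L_{jl}^2}{2L_{ij}},\qquad \rho=\min_{i,j,l}a_{ijl}.$$

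Thus $a_{ijl}$ is the signed distance from $v_i$ to the foot of the perpendicular from $v_l$ to the line through $v_i$ and $v_j$. We have $\rho\ge0$ exactly when no three vertices form an angle exceeding $\pi/2$.

Since $a_{ijl}+a_{jil}=L_{ij}$, we always have $\rho\le L/2$. Equality holds for a regular simplex and for no other configuration. Indeed, suppose $\rho=L/2$ and $L_{ij}=L$. Then $a_{ijl}=L/2$ for every $l$, so $a_{ilj}=L^2/(2L_{il})$, and $a_{ilj}\ge L/2$ forces $L_{il}=L$. Every edge adjacent to a shortest edge is therefore shortest, and all edges are equal.

### 2.3. The score rule

Let $S$ be the convex hull of the vertices, $S^\circ$ its relative interior, and $\bar z$ the projection of $z$ onto $S$. When the vertices are affinely independent, each $z\in S$ has barycentric coordinates $\alpha_j(z)$. Define the *scores* and, away from the vertices, their normalized versions by

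$$s_j(z)=\alpha_j(z)\,d_j(z),\qquad q_j(z)=\frac{s_j(z)}{\sum_l s_l(z)}.$$

These weights are known from the inverse Fermat–Torricelli problem, which asks for the weights that make $z$ a geometric median [Uteshev (2012); Zachos (2022)].

Let $F_j$ be the closure of $\{z\in S^\circ:s_j(z)=\max_l s_l(z)\}$. These sets cover $S$. The *score rule* assigns $z$ to class $j$ if $B_j$ is the only ball containing $\bar z$. In all other cases it selects the least $j$ with $\bar z\in F_j$. Outside the balls it therefore picks a largest score, and the sets $F_j$ serve only to settle ties.

### 2.4. A small example

Take the dummy coding $v_1=(0,0)$, $v_2=(1,0)$, $v_3=(0,1)$ and $\varepsilon=1/4$. The three balls are well separated. The point $z=(0.24,0.07)$ lies on the boundary of $B_1$, and $q(z)\approx(0.408,0.433,0.159)$. By Lemma 1 of the Appendix, $z$ minimizes $h_p$ both for $p=q(z)$ and for

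$$p=\tfrac12[q(z)+e_1]\approx(0.704,0.217,0.079).$$

Bayes' rule selects class 2 in the first instance and class 1 in the second. No assignment of $z$ is correct for both.

## 3. Fisher consistency

**PROPOSITION 1.** *Let $v_1,\ldots,v_k$ be distinct, $k\ge3$, and $\varepsilon\ge0$.*

*(a) A Fisher consistent rule exists if and only if the vertices are affinely independent, $\varepsilon\le\rho$, and $\varepsilon<L/2$. Under these conditions the score rule is Fisher consistent.*

*(b) Suppose that the vertices are affinely independent, $0<\varepsilon\le\rho$, and at least three $p_j$ are positive. Then $h_p$ has a unique minimizer $z$. It lies in $S$ but on no edge, and*

$$s_i(z)>s_j(z)\iff p_i>p_j .$$

*Either $z$ is outside all the balls and $p=q(z)$, or there is a unique most probable class, $z$ is on the boundary of its ball, and the other probabilities are proportional to their scores.*

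*(c) Assignment to the nearest vertex, however ties are broken, is Fisher consistent if and only if the vertices form a regular simplex and $\varepsilon<L/2$.*

Unless the simplex is regular, the condition $\varepsilon<L/2$ in (a) follows from $\varepsilon\le\rho$. The regular simplex is thus the only configuration for which disjoint balls always guarantee consistency.

Off the edges of a regular simplex, a larger score is equivalent to a smaller distance; see (A.4). Part (b) with $\varepsilon=L/2$ therefore recovers the proposition of Wu and Lange (2010), provided three probabilities are positive. Some such proviso is needed. At that radius the midpoint of $v_1$ and $v_2$ is the unique minimizer for both $p=(\frac23,\frac13,0)$ and $p=(\frac13,\frac23,0)$.

The criterion is easy to apply to the other codings mentioned in Section 1.

*Binary codes.* Vectors of zeros and ones form no obtuse angle, so every affinely independent binary code admits a consistent rule at $\varepsilon=0$. Baseline dummy coding and cumulative coding both contain right angles. For them $\rho=0$, and every positive radius fails.

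*Taxonomies.* Suppose the edge lengths of a simplex are ultrametric, so that the two longest sides of each triangle agree. A triangle with base $b$ and legs $\ell\ge b$ contributes the minimum $b^2/(2\ell)$. A shortest edge is the base of a triangle with legs $D$, and hence $\rho=L^2/(2D)$. Moving unrelated classes farther apart shrinks the admissible radius.

## 4. Excess risk

Fitted functions minimize the expected loss only approximately. The usual way to account for this is to compare excess risks [Bartlett, Jordan and McAuliffe (2006); Tewari and Bartlett (2007)]. Put $r_p(z)=h_p(z)-\min h_p$. For a rule $c$ and a measurable $f$, define

$$\Delta_{\rm loss}=\mathrm E\,r_{p(X)}[f(X)],\qquad \Delta_{\rm err}=\mathrm E\Big[\max_jp_j(X)-p_{c[f(X)]}(X)\Big].$$

Let $\Psi_c(r)$ be the supremum of $\Delta_{\rm err}$ over all distributions and all $f$ with $\Delta_{\rm loss}\le r$.

Two constants enter the result. For affinely independent vertices with $\rho>0$, let $H$ be the least distance from a vertex to the affine hull of the others, and put

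$$K=\frac{8D^2}{\rho H^2}.$$

Taking gradients within the affine hull of $S$, put

$$\xi_{ij}(z)=d_j(z)\nabla\alpha_j-d_i(z)\nabla\alpha_i,\qquad \kappa_{ij}(z)=\frac{\|\xi_{ij}(z)\|^2-\alpha_i(z)-\alpha_j(z)}{2\sum_l s_l(z)}.$$

Let $T_{ij}=\{z\in S^\circ:s_i(z)=s_j(z)=\max_l s_l(z)\}$, and define

$$\kappa=\max_{i\ne j}\ \sup_{z\in T_{ij}}\kappa_{ij}(z).$$

Neither $K$ nor κ depends on ε.

**PROPOSITION 2.** *Suppose that the $k\ge3$ vertices are affinely independent and $0\le\varepsilon<\rho$. Then $0<\kappa<\infty$, and the following statements hold.*

*(a) For every distribution and every measurable $f$, the score rule satisfies*

$$\Delta_{\rm err}\le\frac{\Delta_{\rm loss}}{\rho-\varepsilon}+2\sqrt{K\Delta_{\rm loss}} .$$

*(b) Every Fisher consistent rule $c$ satisfies*

$$\Psi_c(r)\ge\min\Big\{1,\frac r{\rho-\varepsilon}\Big\}\quad(r>0),\qquad \liminf_{r\downarrow0}\frac{\Psi_c(r)}{\sqrt r}\ge2\sqrt\kappa .$$

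*(c) For the score rule, $\Psi_c(r)/\sqrt r\to2\sqrt\kappa$ as $r\downarrow0$.*

*If instead the vertices are affinely dependent or $\varepsilon\ge\rho$, then every rule admits a fixed distribution and a sequence of functions along which $\Delta_{\rm loss}\to0$ while $\Delta_{\rm err}$ equals a positive constant.*

A rule that is not Fisher consistent has $\Psi_c(0)>0$. Under the hypotheses of the proposition, the score rule is therefore asymptotically optimal among all rules.

An irregular simplex with $\varepsilon=\rho\ge0$ is a borderline case. Exact minimizers can be classified correctly, but approximate minimizers cannot. Khurana et al. (2025) study this distinction for differentiable losses.

## 5. Smoothed loss

For computational reasons, Wu and Lange (2010) round off the corner of the loss over an interval $[\varepsilon-\delta,\varepsilon+\delta]$. Smoothing also has a statistical effect: it removes the restriction imposed by ρ.

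**PROPOSITION 3.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be convex and differentiable, with $\varphi'(0)=0$ and zero set $[0,\eta]$. Replace $[d_j-\varepsilon]_+$ by $\varphi(d_j)$ in $h_p$. A Fisher consistent rule exists if and only if the vertices are affinely independent, $\eta<L/2$, and each vertex is farther than η from the convex hull of the others. In that case every minimizer $z$ determines $p$. If $d_l(z)\le\eta$ for some $l$, then $p=e_l$. Otherwise $p_j\propto s_j(z)/\varphi'[d_j(z)]$.*

For the smoothing just described, $\eta=\varepsilon-\delta$. The altitudes of a regular simplex exceed $L/2$, so the conditions hold there with $\varepsilon=L/2$ and any $0<\delta<\varepsilon$.

## 6. Discussion

Irregular codes can be used in VDA, provided the radius respects ρ and scores replace distances in the assignment step. Since ρ depends only on the pairwise distances, it can be computed in $O(k^3)$ operations from them before any data are seen.

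Like the proposition they extend, our results concern an unrestricted function $f$ and no penalty. They do not exclude masking in a linear model. We have not optimized the finite bound's constant $K$, and the sharp constant κ is given as a finite-dimensional supremum. Radii that vary with the class are not treated.

## APPENDIX

### A.1. Preliminaries

The function $h_p$ is convex and coercive, so it attains its minimum. As in Wu and Lange (2010), we begin by projecting. The inequality

$$d_j(z)^2\ge\|z-\bar z\|^2+d_j(\bar z)^2$$

gives $h_p(\bar z)\le h_p(z)$. It also shows that a minimizer lies in $S$ whenever the minimum is positive.

In the remainder of this subsection the vertices are affinely independent. Write $u_j=(z-v_j)/d_j$ for $z\ne v_j$.

**LEMMA 1.** *Let $z\in S$, and if $\varepsilon=0$, assume that $z$ is not a vertex. Then $z$ minimizes $h_p$ if and only if*

$$p_j\theta_j=\lambda s_j(z)\quad\text{for all }j,\tag{A.1}$$

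*for some $\lambda\ge0$ and some $\theta_j\in[0,1]$, where $\theta_j=1$ if $d_j>\varepsilon$ and $\theta_j=0$ if $d_j<\varepsilon$.*

*Proof.* By the sum rule for subdifferentials, $z$ is optimal exactly when $\sum_jb_j(z-v_j)=0$ for some admissible θ. Here $b_j=p_j\theta_j/d_j$, except that $b_j=\theta_j=0$ when $d_j=0$. By affine independence this equation forces $b_j=\lambda\alpha_j$ with $\lambda=\sum_l b_l$, which yields (A.1). Conversely, (A.1) gives $b_j(z-v_j)=\lambda\alpha_j(z-v_j)$ for each $j$, and these vectors sum to zero. □

In particular, a point of $S$ outside all the balls minimizes $h_p$ if and only if $p=q(z)$. The next lemma links the scores to the feet of the altitudes and takes the place of symmetry.

**LEMMA 2.** *Let $i,j,l$ be distinct and $z\in S$.*

*(i) On the edge $[v_i,v_j]$ we have $s_i=s_j$. Off this edge, $d_i(z)\le\rho$ implies $s_i(z)>s_j(z)$.*

*(ii) On the edge $[v_i,v_j]$ we have $d_l>\rho$.*

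*(iii) Let $y$ lie on the open edge $(v_i,v_j)$ with $d_i(y)>a_{ijl}$. Then class $j$ has the unique largest score at all points of the open triangle $v_iv_jv_l$ sufficiently near $y$.*

*Proof.* On the edge both scores equal $\alpha_i\alpha_jL_{ij}$. Off the edge put

$$\beta=1-\alpha_i-\alpha_j>0,\qquad w=\frac1\beta\sum_{n\ne i,j}\alpha_nv_n,\qquad\gamma=u_i^tu_j .$$

The relation $\sum_n\alpha_n(z-v_n)=0$ reads

$$s_iu_i+s_ju_j=\beta(w-z).\tag{A.2}$$

Taking the inner product with $v_i-v_j=d_ju_j-d_iu_i$ and rearranging, we obtain

$$(s_j-s_i)(d_j-\gamma d_i)+s_i(1+\gamma)(d_j-d_i)=\beta\,(z-w)^t(v_j-v_i).\tag{A.3}$$

Suppose $d_i\le\rho$. Since $z$ is not on the line through $v_i$ and $v_j$, and $w$ is a convex combination of the other vertices,

$$(z-v_i)^t(v_j-v_i)<d_iL_{ij}\le\rho L_{ij}\le(w-v_i)^t(v_j-v_i).$$

The right side of (A.3) is therefore negative. Moreover, $d_j\ge L-\rho\ge d_i$, so both $d_j-\gamma d_i$ and the second term on the left are nonnegative. Hence $s_j<s_i$, proving (i).

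Statement (ii) holds at the endpoints because $L>\rho$. At other points of the edge $s_l=0<s_i$, and (i) rules out $d_l\le\rho$.

For (iii), let $z\to y$ within the open triangle, where $w=v_l$. The scores $s_i$ and $s_j$ have a common positive limit, and all other scores tend to 0. Taking squared norms in (A.2) gives

$$(s_i-s_j)^2+2s_is_j(1+\gamma)=\beta^2\|w-z\|^2,$$

so $1+\gamma=O(\beta^2)$. It follows that $d_j-\gamma d_i\to L_{ij}$. Dividing (A.3) by β now shows that

$$\frac{s_j-s_i}{\beta}\to d_i(y)-a_{ijl}>0.\qquad\square$$

### A.2. Proof of Proposition 1

**Sufficiency in (a).** Let $z$ minimize $h_p$. Its projection is also a minimizer and receives the same class, so assume $z\in S$. The balls are disjoint.

If $z$ is outside all of them, then $p=q(z)$, and a largest score identifies a most probable class. If $z\in B_i$ and Lemma 1 applies, then Lemma 2(i) gives

$$p_i\ge p_i\theta_i=\lambda s_i\ge\lambda s_j=p_j\qquad(j\ne i).$$

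There remains the possibility $\varepsilon=0$ and $z=v_i$. The directional derivative of $h_p$ toward $v_j$ is then

$$p_i-p_j-\sum_{l\ne i,j}p_l\,\frac{a_{ijl}}{L_{il}}.$$

It must be nonnegative, and $a_{ijl}\ge\rho\ge0$. Again $p_i\ge p_j$.

**Necessity in (a).** In each of four cases we exhibit a point that is optimal for two probability vectors having no most probable class in common.

*Case a: $\varepsilon\ge L/2$.* The midpoint of a shortest edge $[v_i,v_j]$ is optimal for both $e_i$ and $e_j$.

*Case b: the vertices are affinely dependent.* We use the dimension argument of Ramaswamy and Agarwal (2016). By projection we may work in the affine hull of the vertices, which has dimension at most $k-2$. Let $z$ be optimal for the uniform vector. The $k$ individual losses have subgradients $g_j$ at $z$ with $\sum_jg_j=0$. The linear relations among the $g_j$ form a space of dimension at least 2. Hence some $b\ne0$ satisfies $\sum_jb_jg_j=0$ and $\sum_jb_j=0$. For small $\tau>0$, the point $z$ is optimal for both vectors with entries $1/k\pm\tau b_j$. Their most probable classes form the disjoint sets $\arg\max_jb_j$ and $\arg\min_jb_j$.

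In the remaining cases the vertices are affinely independent and $\rho<\varepsilon<L/2$. Choose $i,j,l$ with $a_{ijl}=\rho$.

*Case c: $\varepsilon>0$.* Apply Lemma 2(iii) at the point of $[v_i,v_j]$ at distance ε from $v_i$. Arbitrarily near it are points $z$ of the open triangle with $d_i(z)=\varepsilon$. Choose one where $j$ has the unique largest score. This point is outside the other balls, so Lemma 1, with all $\theta_n=1$, makes it optimal for $q(z)$. It is also optimal for $e_i$.

*Case d: $\varepsilon=0$.* The triangle has an obtuse angle ω at $v_i$. Let $p$ be supported on the triangle, with

$$(p_i,p_j,p_l)\propto(\sin\omega,\ 1,\ -\cos\omega).$$

At $v_i$ we have $\|p_ju_j+p_lu_l\|=p_i$, and the subdifferential of $d_i$ is the unit ball. Thus $v_i$ is optimal for $p$, whose unique most probable class is $j$. It is also optimal for $e_i$.

**Proof of (b).** Since $\varepsilon\le L/2$, two balls can meet only at the midpoint of an edge, and no point belongs to three balls. The minimum is therefore positive, and every minimizer $z$ lies in $S$. If $z$ were on an edge $[v_i,v_j]$, then Lemma 2(ii) and (A.1) would give $p_l=\lambda s_l=0$ for all $l\ne i,j$. Thus $z$ lies on no edge and in at most one ball.

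If $z$ is in no ball, then $p=q(z)$. If $z\in B_i$, then $p_j=\lambda s_j$ for $j\ne i$, which forces $\lambda>0$. Lemma 2(i) gives

$$p_i\ge p_i\theta_i=\lambda s_i>\lambda s_j=p_j\qquad(j\ne i).$$

In particular $\theta_i>0$, so $z$ is on the boundary of $B_i$. In both situations the scores and probabilities have the same order.

Suppose there were two minimizers. Then $h_p$ would be constant on the segment between them, and each of its convex summands would be affine there. We have shown that $d_j\ge\varepsilon$ at every minimizer, so $d_j$ itself would be affine on the segment whenever $p_j>0$. This requires $v_j$ to lie on the line containing the segment. Three vertices would then be collinear, contrary to affine independence.

The following consequence of Lemma 2 is needed for (c) and again later.

**LEMMA 3.** *Let $c$ be Fisher consistent, and let $y\in[v_i,v_j]$ satisfy $a_{ijl}<d_i(y)<L_{ij}-\varepsilon$. Then $y$ is a limit of points that $c$ assigns to class $j$.*

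*Proof.* The conditions in (a) hold, so $d_i(y)>\rho\ge\varepsilon$ and $d_j(y)>\varepsilon$. By Lemma 2(ii), $y$ is outside every ball. The nearby points $z$ supplied by Lemma 2(iii) are thus optimal for $q(z)$, and consistency forces $c(z)=j$. □

**Proof of (c).** Suppose the nearest vertex rule is consistent. Part (a) gives $\varepsilon<L/2$. If the simplex is irregular, some triple has $L_{il}<L_{jl}$, or equivalently $a_{ijl}<L_{ij}/2$. Choose $y\in[v_i,v_j]$ with $a_{ijl}<d_i(y)<L_{ij}/2$. All points near $y$ are closer to $v_i$ than to $v_j$, contradicting Lemma 3.

Conversely, consider a regular simplex. The distance formula of Wu and Lange (2010) is

$$d_j^2=\frac{L^2}{2}(A+1-2\alpha_j),\qquad A=\sum_l\alpha_l^2.$$

With $\sigma=\alpha_i+\alpha_j$ and $Q=\alpha_i^2+\alpha_j^2$, it yields

$$s_i^2-s_j^2=\tfrac12(d_j^2-d_i^2)\,[\sigma(1+A)-\sigma^2-Q].\tag{A.4}$$

Since $A\ge Q$, the bracket is at least $(1-\sigma)(\sigma-Q)$. It is thus nonnegative, and it is positive when $0<\sigma<1$. When $\sigma=0$, the two distances agree, as do the two scores. Hence a nearest vertex always has a largest score, and off the edges $s_i-s_j$ has the sign of $d_j-d_i$.

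Now let $\varepsilon<L/2$. A minimizer in $B_i$ is nearest to $v_i$. Its projection is also in $B_i$, so class $i$ is most probable by (a). A minimizer outside all the balls lies in $S$ and satisfies $p=q(z)$, so any nearest vertex belongs to a most probable class. □

### A.3. Proof of Proposition 2

Assume until the final paragraph that the vertices are affinely independent and $\varepsilon<\rho$. Lemma 2(i) and continuity show that

$$z\in F_j\ \Longrightarrow\ d_l(z)\ge\rho\quad\text{for all }l\ne j.\tag{A.5}$$

A point of $B_j\cap S$ consequently belongs to $F_j$ and to no other $F_i$. Thus the class $j$ selected by the score rule always satisfies $\bar z\in F_j$.

Fix $i\ne j$. Let $\chi_l$ equal 1 for $l=i$, equal $-1$ for $l=j$, and vanish otherwise. From $\nabla\alpha_n^t(z-v_l)=\alpha_n(z)-\alpha_n(v_l)$ we obtain, away from the vertices,

$$\xi_{ij}^tu_l=\chi_l+\frac{s_j-s_i}{d_l}.\tag{A.6}$$

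**Proof of (a).** Let $i$ be most probable, let $z\in F_j$ with $j\ne i$, and put $g=p_i-p_j$. We claim that

$$r_p(z)\ge tg-Kt^2\qquad(0<t\le\rho-\varepsilon).\tag{A.7}$$

The claim is trivial for $t\ge1/K$. Since $H\le D$, we may assume $t\le\rho/8$.

*Case a: $d_j(z)\le\rho/4$.* Move $z$ a distance $t$ straight toward $v_i$. By (A.5), the loss for class $i$ falls by $t$. The loss for class $j$ rises by at most $t$. Every point $y$ of the path is within $\rho/2$ of $v_j$, so for $l\ne i,j$,

$$\begin{aligned}(v_i-y)^t(v_l-y)&\ge(v_i-v_j)^t(v_l-v_j)-\tfrac\rho2(L_{ij}+L_{jl})\\&\ge\rho\max\{L_{ij},L_{jl}\}-\tfrac\rho2(L_{ij}+L_{jl})\ \ge\ 0.\end{aligned}$$

Hence $d_l$ does not increase along the path, and $h_p$ falls by at least $tg$.

*Case b: $d_j(z)>\rho/4$.* All the distances now exceed $\rho/4$. The norm of $\nabla\alpha_n$ is the reciprocal of the altitude from $v_n$, so $\xi=\xi_{ij}(z)$ has norm at most $2D/H$. Concavity of the square root, identity (A.6), and the inequality $s_j\ge s_i$ give

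$$d_l(z-t\xi)\le d_l-t\,\xi^tu_l+\frac{t^2\|\xi\|^2}{2d_l}\le d_l-t\chi_l+Kt^2 .$$

Because $d_i-\varepsilon\ge t$, it follows for every $l$ that

$$[d_l(z-t\xi)-\varepsilon]_+\le[d_l-\varepsilon]_+-t\chi_l+Kt^2 .$$

Averaging with weights $p_l$ completes the proof of (A.7).

Apply (A.7) to the projection of $f(x)$ and take expectations. Since projection cannot increase $r_p$, we obtain $\Delta_{\rm err}\le\Delta_{\rm loss}/t+Kt$. The choice $t=\min\{\rho-\varepsilon,\sqrt{\Delta_{\rm loss}/K}\}$ proves (a). If $\Delta_{\rm loss}=0$, let $t\downarrow0$ instead.

**Tied probabilities.** Suppose $p$ has at least three positive entries and its maximum is attained more than once. Proposition 1(b), applied with radius ρ, supplies a unique minimizer $z(p)$, with $q[z(p)]=p$ and all $d_l>\rho$. Near this point, reducing the radius to ε only adds a constant to the objective. By convexity $z(p)$ is also the unique minimizer at radius ε. Uniqueness and compactness of $S$ make $z(p)$ continuous in such $p$.

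Taking $p$ uniform shows that every $T_{ij}$ is nonempty. By Lemma 2(i), all distances exceed ρ on $T_{ij}$.

At any $z\in S$ outside the balls, the Hessian of $h_p$ with $p=q(z)$ is

$$M=\sum_l\frac{p_l}{d_l}(I-u_lu_l^t)=\frac{\sum_l\alpha_l(I-u_lu_l^t)}{\sum_ls_l}.$$

If also $s_i=s_j$, then (A.6) gives

$$\xi_{ij}^tM\xi_{ij}=2\kappa_{ij}(z).\tag{A.8}$$

On $T_{ij}$ the matrix $M$ is positive definite, since the $\alpha_l$ are positive and the $u_l$ are not all parallel. Also $\xi_{ij}\ne0$ by (A.6), so $\kappa>0$. The bounds $\sum_ls_l\ge\rho$ and $\|\xi_{ij}\|\le2D/H$ give $\kappa<\infty$.

**Proof of (b).** Choose a triple with $a_{ijl}=\rho$, and let $y$ be the point of $[v_i,v_j]$ at distance ρ from $v_i$. Since $\rho<L_{ij}-\varepsilon$, Lemma 3 applies at points just beyond $y$. It produces a sequence $z_n\to y$ with $c(z_n)=j$.

Take $p_i=(1+g)/2$ and $p_j=(1-g)/2$ with $0<g\le1$. The triangle inequality gives $h_p\ge p_j(L_{ij}-2\varepsilon)$, with equality on the edge at distance ε from $v_i$. Consequently,

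$$r_p(z_n)\to r_p(y)=g(\rho-\varepsilon).\tag{A.9}$$

Taking $X$ constant shows that $\Psi_c(r)\ge g$ whenever $g(\rho-\varepsilon)<r$. This is the first inequality.

For the second we perturb a tie, the device behind the square-root lower bounds of Frongillo and Waggoner (2021). Fix $z\in T_{ij}$, and write $q=q(z)$ and $\xi=\xi_{ij}(z)$. Minimizers for $(1-1/n)q+e_j/n$ converge to the unique minimizer $z$ for $q$. Consistency forces $c$ to assign them to class $j$.

The $u_l$ span the direction space of $S$, which contains $M\xi$. Choose $b$ with $\sum_lb_lu_l=M\xi$. Because $\sum_lq_lu_l=0$, we can add a multiple of $q$ to arrange $\sum_lb_l=0$. For small $\tau>0$, the vector $p=q+\tau b$ is a probability vector, and (A.6) and (A.8) give

$$p_i-p_j=\tau\,\xi^t\sum_lb_lu_l=2\tau\kappa_{ij}(z).$$

The gradient of $h_p$ at $z$ is $\tau M\xi$. By the implicit function theorem and convexity, $h_p$ is minimized at $z-\tau\xi+O(\tau^2)$. Hence

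$$r_p(z)=\tau^2\kappa_{ij}(z)+O(\tau^3).$$

Since $z$ is a limit of points assigned to $j$, we have $\Psi_c(r)\ge2\tau\kappa_{ij}(z)$ whenever $r>r_p(z)$. Take $\tau=\zeta\sqrt{r/\kappa_{ij}(z)}$ with fixed $\zeta\in(0,1)$. Letting $r\downarrow0$ and then $\zeta\uparrow1$ gives the lower limit $2\sqrt{\kappa_{ij}(z)}$. The supremum over $z$, $i$, and $j$ finishes (b).

**Proof of (c).** Fix $K'>\kappa$. It suffices to find $t_0>0$ such that (A.7) holds with $K'$ in place of $K$ for all $t\le t_0$, uniformly in the other variables. Taking expectations with $t=\sqrt{r/K'}$ then gives $\Psi_c(r)\le2\sqrt{K'r}$ for small $r$, and (b) supplies the matching lower bound.

If there is no such $t_0$, then for some fixed $i\ne j$ there are $t_n\downarrow0$, points $z_n\in F_j$, and vectors $p^n$ with most probable class $i$ such that

$$r_{p^n}(z_n)<t_ng_n-K't_n^2,\qquad g_n=p^n_i-p^n_j.\tag{A.10}$$

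The inequality is strict. After a small perturbation we may therefore assume that $i$ is uniquely most probable, that $z_n\in S^\circ$, and that $s_j(z_n)$ is a largest score. The left side of (A.10) tends to 0, so (A.7), with $t$ fixed but arbitrarily small, implies $g_n\to0$.

We next move $z_n$ to a point where $s_i=s_j$. Let $z_n^*\in S$ minimize $h_{p^n}$. By Proposition 1(a) and Lemma 1, either $z_n^*\in B_i$, or $z_n^*$ is outside all the balls and $q(z_n^*)=p^n$. The segment $[z_n,z_n^*)$ lies in $S^\circ$. Near its far end we have $s_i>s_j$, by Lemma 2(i) in the first case and by continuity in the second. Some point of the segment thus has $s_i=s_j$.

Replace $z_n$ by this point. Convexity preserves (A.10), and Lemma 2(i) gives $d_i(z_n)>\rho$ and $d_j(z_n)>\rho$. Pass to a subsequence with $p^n\to p$ and $z_n\to z$. Then $z$ minimizes $h_p$, $s_i(z)=s_j(z)$, and $p_i=p_j=\max_lp_l$.

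*Case a: $p$ has at least three positive entries.* Then $z=z(p)$. Mixing $p$ with a small multiple of the uniform vector produces minimizers in $T_{ij}$ that converge to $z$.

*Case b: $p_i=p_j=\frac12$.* Since $d_i(z)$ and $d_j(z)$ are at least $\rho>\varepsilon$, optimality forces $z$ onto the open edge $(v_i,v_j)$. The scores $s_i(z_n)=s_j(z_n)$ have a positive limit, and the others tend to 0. Thus $z_n\in T_{ij}$ for large $n$. Lemma 2(ii) places $z$ outside the remaining balls.

In both cases $z$ is outside all the balls, $p=q(z)$, and $\kappa_{ij}(z)\le\kappa$. For large $n$, identity (A.6) gives $\xi_{ij}(z_n)^t\nabla h_{p^n}(z_n)=g_n$. Taylor's theorem and (A.8) now yield

$$r_{p^n}(z_n)\ge h_{p^n}(z_n)-h_{p^n}[z_n-t_n\xi_{ij}(z_n)]=t_ng_n-t_n^2[\kappa_{ij}(z)+o(1)].$$

This contradicts (A.10) and proves (c).

**The remaining configurations.** Suppose the vertices are affinely dependent or $\varepsilon\ge\rho$. If $c$ is not Fisher consistent, a constant $X$ and a misclassified minimizer give $\Delta_{\rm loss}=0<\Delta_{\rm err}$. If $c$ is Fisher consistent, Proposition 1(a) forces affine independence and $\varepsilon=\rho<L/2$. The derivation of (A.9) remains valid. With $g=1$ it gives $\Delta_{\rm loss}\to0$ and $\Delta_{\rm err}=1$. □

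### A.4. Proof of Proposition 3

Let the balls now have radius η. The derivative $\varphi'$ vanishes on $[0,\eta]$ and is positive beyond η. The projection argument is unchanged, and the proof of Lemma 1 applies at every $z\in S$ with $\theta_j=\varphi'(d_j)$.

Cases a and b of Section A.2 show that $\eta<L/2$ and affine independence are necessary. Assume both, and suppose $B_l$ meets the facet opposite $v_l$ at $z$. Then $z$ is outside the other balls, it is not a vertex, and $s_l(z)=0$. By (A.1), it is optimal for the vector with $p_l=0$ and $p_j\propto s_j/\varphi'(d_j)$ for $j\ne l$. It is also optimal for $e_l$, so no rule is consistent.

Conversely, assume all three conditions and let $z$ be a minimizer. If $z$ is outside the balls, then $z\in S$, and (A.1) gives $p_j\propto s_j/\varphi'(d_j)$. If $z\in B_l$, then $\bar z$ is a minimizer in $B_l\cap S$, and $\alpha_l(\bar z)>0$ by the third condition. At $\bar z$ we have $\lambda s_l=p_l\theta_l=0$. Hence either $\lambda=0$, or $\bar z=v_l$ and all scores vanish. In both events $p_j\theta_j=0$ for $j\ne l$, and so $p=e_l$. Every minimizer thus determines $p$, and selecting a largest recovered probability is Fisher consistent. □
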